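# Lower bounds for representing vertical and horizontal variation of densities by stable transformations to a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random densities are often analyzed by mapping them to a Hilbert space and computing principal components there. We show that, in the worst case over templates, no fixed bi-Lipschitz map is efficient for both vertical (mixture) and horizontal (warping) variation. A template density with $s$ bounded derivatives is perturbed by two random parameters, either vertically or horizontally. Let $K_{\rm v}$ and $K_{\rm h}$ be the numbers of components that leave variance at most $\varepsilon^2$ unexplained in the transformed space. For every transformation that is bi-Lipschitz in $L^2$ and every small $\varepsilon$, some template has $K_{\rm v}K_{\rm h}\ge c\varepsilon^{-1/s}$. Under a second-order Taylor bound, which the standard transformations satisfy, $\max(K_{\rm v},K_{\rm h})\ge c\varepsilon^{-1/s}$. This order suffices for the entire smoothness class. A two-parameter combination of both types of variation requires the same order without the Taylor bound. All three orders are attained. The bounds persist if one selects among $\exp(c\varepsilon^{-1/s})$ transformations with common constants, whereas $\exp(C\varepsilon^{-1/s})$ bi-Lipschitz candidates can reduce the count to $O(\log(1/\varepsilon))$. For transformations that are bi-Lipschitz in the Wasserstein metric, $s$ is replaced by $s+1$.

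*Key words:* Affine group, concentration of measure, fraction of variance explained, log quantile density, warping, Wasserstein metric.

## 1. Introduction

The densities in a sample typically differ in two ways. Under vertical variation, mass is reweighted while features stay in place, as in mixtures with random weights. Under horizontal variation, the features move, as in location–scale families. Functional principal component analysis (FPCA) of the densities themselves [9] is exact for finite mixtures, while methods based on quantile functions [2] are exact for location–scale families.

Petersen and Müller [14] proposed to apply FPCA after a transformation $\psi$ to a Hilbert space, subject to Lipschitz conditions on $\psi$ and its inverse. Their examples are the log quantile density (LQD) and log hazard transformations; the centered log-ratio [7] is another. In their simulations, the LQD explained the most variance under vertical, horizontal and combined variation. Their explicit rates for a growing number of components assume exponentially decaying eigenvalues, and they suggest comparing transformations by the fraction of variance explained. This raises the question of how much a better choice of $\psi$ could achieve.

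In this paper, we prove lower bounds that hold for all bi-Lipschitz transformations. An improvement for one type of variation must be paid for with the other. If the transformation is also smooth, one of the two types is as hard to represent as an arbitrary process of the same smoothness, although it is generated by only two random parameters. The bounds concern population eigenvalues and are worst-case statements, in which the template density may depend on the target accuracy.

Related questions arise in model reduction. Translated profiles are known to have slowly decaying linear widths [13], and quantile or registration maps can remove this obstacle for particular families [4, 15]. These results concern specific representations. Lower bounds for all stable nonlinear approximations were obtained by Cohen, DeVore, Petrova and Wojtaszczyk [3] from metric entropy. They also show that, in Hilbert space, maps tailored to a given set attain the entropy bound. The entropy of each of our two-parameter families is logarithmic, so a different argument is needed for polynomial lower bounds. We are not aware of earlier bounds of this kind.

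Our argument uses two classical ideas in a new setting. The first is that concentration of measure and averaging over a group make a Lipschitz map nearly equivariant, as in [1, 5]. The second is the orthogonality relation for the affine group that underlies the wavelet transform [6].

Sections 2–4 describe the densities, the processes and the transformations. The results are stated in Section 5 and specialized in Section 6. Section 7 discusses their scope, and the Appendix contains the proofs.

## 2. Preliminaries

### 2.1. Density modeling

All densities are supported on $[0,1]$. A density $f$ has c.d.f. $F$ and quantile function $Q$, and we identify $f$ with $F$ when convenient. Following assumption (A1) of [14], let $\mathcal F$ consist of the continuously differentiable densities for which $\|f\|_\infty$, $\|1/f\|_\infty$ and $\|f'\|_\infty$ are at most $M$. The constant $M$ is fixed in Section 3.

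For a fixed integer $s\ge1$, a *template* is an $s$ times continuously differentiable density $f_0$ with $1/2\le f_0\le2$ and $\|f_0^{(l)}\|_\infty\le1$ for $1\le l\le s$.

### 2.2. Metrics

Fix $j\in\{0,1\}$ and put

$$d^{(j)}(f,g)=\|F^{(j)}-G^{(j)}\|_2,\qquad \beta=s+1-j,\qquad N_\varepsilon=\varepsilon^{-1/\beta}.$$

Then $d^{(1)}$ is the $L^2$ metric $d_2$. For densities bounded above and away from zero, the substitution $t=G(x)$ in $d_W(f,g)=\|F^{-1}-G^{-1}\|_2$ gives

$$d^{(0)}(f,g)\asymp d_W(f,g),\tag{2.1}$$

with constants depending only on these bounds. The two values of $j$ thus cover the $L^2$ and Wasserstein metrics.

## 3. Functional data analysis for vertical and horizontal variation

Let $I=[1/4,3/4]$, and fix $\zeta\in C^\infty$ with compact support in $(0,1)$ and $\zeta=1$ on $I$. Define warping functions

$$\gamma_\theta(x)=x+\zeta(x)\{\theta_1+\theta_2(x-1/2)\},\qquad\theta\in\Theta=[-r_0,r_0]^2,$$

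where $r_0\le1/20$ is so small that $1/2\le\gamma_\theta'\le2$. On $I$, $\gamma_\theta$ equals the location–scale map

$$\ell_\theta(x)=\sigma x+\mu,\qquad\sigma=1+\theta_2,\quad\mu=\theta_1-\theta_2/2.$$

For $\theta$ uniform on $\Theta$, a template generates the *vertical*, *horizontal* and *combined* processes

$$F^{\rm v}_\theta=\gamma_\theta\circ F_0,\qquad F^{\rm h}_\theta=F_0\circ\gamma_\theta,\qquad F^{\rm vh}_\theta=\gamma_\theta^{-1}\circ F_0\circ\gamma_\theta.$$

The first is affine in $\theta$, and so is a random mixture of four fixed densities. The second arises by applying $\gamma_\theta^{-1}$ to a draw from $f_0$. We fix $M$ so large that, for all templates, these densities satisfy the bounds defining $\mathcal F$ strictly.

Let $\psi$ map $\mathcal F$ into a separable Hilbert space $\mathbb H$. For a density process $f$, let $X=\psi(f)$ have mean $\nu$, eigenvalues $\tau_k$, eigenfunctions $\rho_k$ and scores $\eta_k$. The truncation $X_K=\nu+\sum_{k\le K}\eta_k\rho_k$ has mean squared error $\sum_{k>K}\tau_k$. This is the least mean squared distance from $X$ to an affine subspace of dimension $K$. The number of components needed for accuracy $\varepsilon$ is

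$$\min\Big\{K\ge1:\sum_{k>K}\tau_k\le\varepsilon^2\Big\}.$$

For the three processes we denote it by $K_{\rm v}$, $K_{\rm h}$ and $K_{\rm vh}$. These numbers depend on $\varepsilon$, $\psi$ and $f_0$.

## 4. Transformations

We use the following conditions, with a constant $L\ge1$.

**(B1)** For all $f,g\in\mathcal F$, $\|\psi(f)-\psi(g)\|\le L\,d^{(j)}(f,g)$. If $F=G$ outside $I$, then also $d^{(j)}(f,g)\le L\|\psi(f)-\psi(g)\|$.

**(B2)** For each $\theta\in\Theta$ there is a linear map $D_\theta$, defined on the $C^\infty$ functions $w$ supported in $I$, such that
$$\|\psi(\gamma_\theta+w)-\psi(\gamma_\theta)-D_\theta w\|\le L\|w\|_\infty\|w^{(j+1)}\|_\infty$$
whenever $\gamma_\theta+w$ is the c.d.f. of a member of $\mathcal F$.

Condition (B1) expresses stability. Condition (B2) expresses smoothness, and is required only at the densities $\gamma_\theta'$.

In [14], $\mathbb H$ is $L^2$ of a compact interval, and the structural assumptions include the following.

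- (T0) $d_2(\psi(f),\psi(g))\le C_0d_2(f,g)$, where $C_0$ depends only on uniform bounds for $f,1/f,g,1/g$ and $f'$.
- (T1) $\psi(f)$ and $\psi(f)'$ are uniformly bounded in terms of such bounds for $f,1/f$ and $f'$.
- (T2) $d(\psi^{-1}(X),\psi^{-1}(Y))\le C\,d_2(X,Y)$ for the chosen metric $d$, where $C$ is an increasing function of $\|X\|_\infty$, $\|X'\|_\infty$ and $\|X-Y\|_\infty$.

**Proposition 1.** *An invertible transformation satisfying (T0)–(T2) with $d=d_2$ satisfies (B1) with $j=1$. For suitable $L$, both (B1) and (B2) hold:*

1. *with $j=1$, for $f$, $\sqrt f$, $\log f-\int\log f$, the LQD $\psi_Q(f)=-\log(f\circ Q)$, and the log hazard $\log\{f/(1-F)\}$ on $[0,T]$ with $3/4\le T<1$;*
2. *with $j=0$, for $F$ and $Q$.*

## 5. Theoretical results

Constants $c,C>0$ depend only on $L$, $s$, $j$ and the fixed choices in Section 3, unless stated otherwise.

**Theorem 1.** *There are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\mathcal C$ be a collection of at most $\exp(cN_\varepsilon)$ transformations satisfying (B1). Then there is a template such that, for every $\psi\in\mathcal C$:*

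(a) $K_{\rm v}K_{\rm h}\ge cN_\varepsilon$;

(b) $\max(K_{\rm v},K_{\rm h})\ge cN_\varepsilon$, *if $\psi$ also satisfies (B2);*

(c) $K_{\rm vh}\ge cN_\varepsilon$.

One template defeats the whole collection. The bounds therefore remain valid when a transformation is selected from $\mathcal C$ with full knowledge of the process, even separately for each of the three processes.

The template is a random perturbation of the uniform density with about $N_\varepsilon$ oscillations. Lipschitz functionals of so many independent oscillations are nearly constant, which allows us to choose the principal component scores independently of the template. The horizontal process is then nearly the image of the vertical one under a unitary representation of the affine group. The orthogonality relation for this group prevents both from being low-dimensional.

The next result shows that the orders in Theorem 1 are exact.

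**Theorem 2.** *The following bounds hold for all templates and all $\varepsilon\le1/2$.*

(a) *For $\psi(f)=F^{(j)}$, $K_{\rm v}\le2$ and $K_{\rm h},K_{\rm vh}\le CN_\varepsilon$. Moreover, $O(N_\varepsilon)$ components suffice for any process whose densities lie in a bounded subset of $C^s[0,1]$.*

(b) *For $\psi=\psi_Q$ when $j=1$, and for $\psi(f)=Q$ when $j=0$, we have $K_{\rm v},K_{\rm vh}\le CN_\varepsilon$, and $K_{\rm h}\le C_r\varepsilon^{-r}$ for every $r>0$.*

(c) *There is a collection of at most $\exp(CN_\varepsilon)$ transformations, satisfying (B1) with $L=4$, such that for each template some member has $K_{\rm v},K_{\rm h},K_{\rm vh}\le C\log(1/\varepsilon)$.*

Part (a) attains all three bounds in Theorem 1. Part (c), which adapts a construction in [3], shows that the logarithm of the size of $\mathcal C$ has the right order under (B1).

In [14], variance is measured in density space. With $f_K=\psi^{-1}(X_K)$ and $V_\infty$ the Fréchet variance for a metric $d$, the explained variance is $V_K=V_\infty-E\,d(f,f_K)^2$. To transfer our bounds, we need regularity of the inverse at the truncated processes.

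**(B3)** For every $R$ there is $R'$ with the following property. If $Y$ is absolutely continuous and $\|Y\|_2+\|Y'\|_2\le R$, then $g=\psi^{-1}(Y)$ is an absolutely continuous density, $\|g\|_\infty,\|1/g\|_\infty,\|g'\|_2\le R'$, and $\psi(g)-Y$ is constant.

For the LQD, $g=b\,e^{-Y\circ G}$ with $b=\int e^Y$. Hence $g'=-g^2\,Y'\circ G$ and $\psi_Q(g)=Y-\log b$, so (B3) holds.

**Corollary 1.** *Let $s=j=1$, and let $\psi$ be invertible and satisfy (T0)–(T2) with $d=d_2$, as well as (B3). There is $c>0$, depending on $\psi$, such that for every $K\ge1$ some template has a combined process with*

$$V_\infty-V_K\ge cK^{-2}\ \text{ for }d=d_2,\qquad V_\infty-V_K\ge cK^{-4}\ \text{ for }d=d_W,\tag{5.1}$$

*and with $V_K/V_\infty\le1-c$ in both metrics. If (B2) holds, then (5.1) also holds for the vertical or the horizontal process.*

In particular, for $p>1-c$, the number of components needed to explain a fraction $p$ of the variance is unbounded over these two-parameter processes.

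## 6. Illustrations

For $s=j=1$, the smoothness assumed in [14], Theorems 1 and 2 give the following worst-case orders over templates.

| Transformation | $K_{\rm v}$ | $K_{\rm h}$ | $K_{\rm vh}$ |
|---|---|---|---|
| None | at most 2 | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| LQD | $\varepsilon^{-1}$ | $O(\varepsilon^{-r})$ for all $r>0$ | $\varepsilon^{-1}$ |

No transformation satisfying (B1) and (B2) improves the order $\varepsilon^{-1}$ in both of the first two columns, and none satisfying (B1) improves it in the third. Under (B1) alone, a transformation that keeps the advantage of the LQD for horizontal variation has worst-case $K_{\rm v}\ge c_r\varepsilon^{-1+r}$ for every $r>0$.

## 7. Discussion

The choice of a transformation is a choice of the type of variation to be represented well. To avoid this trade-off by selection, the logarithm of the number of candidates must be of the order of the metric entropy of the template class.

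The unfavorable template depends on $\varepsilon$, and we make no claim about a fixed template as $\varepsilon\to0$. Two questions remain open. Under (B1) alone we obtain only $\max(K_{\rm v},K_{\rm h})\ge cN_\varepsilon^{1/2}$, and we do not know whether (B2) can be removed from Theorem 1(b). Also, the proof uses both location and scale, and does not determine the orders for pure shifts.

## Appendix: Details on theoretical results

### A.1. Proof of Proposition 1

The upper bound in (B1) is (T0). By (T1), the constant in (T2) is bounded over $\psi(\mathcal F)$, which gives the lower bound.

By [14, Proposition 2], the LQD and the log hazard satisfy (T0)–(T2). The inverse of the log hazard spreads the mass beyond $T$ uniformly, which leaves $f-g$ unchanged if $F=G$ outside $I$. So both satisfy (B1). For the centered log-ratio, write $\log f-\log g=u+b$, where $u=\psi(f)-\psi(g)$ is bounded and $b$ is constant. Then $e^{-b}=\int ge^u$, so $|b|\le C\|u\|_2$. This gives the lower bound. The remaining cases of (B1) follow from the mean value theorem and (2.1).

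For (B2), all norms of $w$ below are uniform norms. We have $\|w\|\le\|w'\|\le\|w''\|$ and Landau's inequality $\|w'\|^2\le2\|w\|\|w''\|$. The maps $f$ and $F$ are linear. For the square root, centered log-ratio and log hazard, a pointwise Taylor expansion has remainder $O(\|w'\|^2)$.

Now put $b=\gamma_\theta'$, and let $x_0$ and $x$ be the $t$-quantiles of $\gamma_\theta$ and $\gamma_\theta+w$. From $\gamma_\theta(x)-\gamma_\theta(x_0)=-w(x)$, we get $|x-x_0|\le2\|w\|$ and

$$x-x_0=-w(x_0)/b(x_0)+O(\|w\|\|w'\|).$$

This is (B2) for $Q$. It also implies

$$b(x)+w'(x)=b(x_0)-b'(x_0)w(x_0)/b(x_0)+w'(x_0)+O(\|w\|\|w''\|),$$

and expanding the logarithm gives (B2) for $\psi_Q$. ∎

### A.2. A random template

Fix an even $C^\infty$ function $\kappa$ supported in $[-1,1]$ with $\|\kappa\|_2=1$. Fix a Lipschitz function $0\le\chi\le1$, supported in $[0.4,0.6]$ and equal to 1 on $[0.45,0.55]$. Choose $a>0$ with $a\|\kappa^{(l)}\|_1\le1/2$ for $0\le l\le s+1$. For an integer $N\ge40$ and $z\in L^2[0,1]$, set

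$$U_z(x)=aN^{-s}\int\kappa(N(x-y))\,\chi(y)\sin z(y)\,dy.$$

This function is smooth and supported in $J=[3/8,5/8]$. By Young's inequality, for $0\le l\le s+1$,

$$\|U_z^{(l)}\|_\infty\le\tfrac12N^{l-s-1},\qquad\|U_z^{(j)}-U_{z'}^{(j)}\|_2\le N^{-\beta}\min(1,\|z-z'\|_2).\tag{A.1}$$

Thus $F_0={\rm id}+U_z$ is the c.d.f. of a template. Since $F_0(J)=J$ and $J\cup\ell_\theta^{-1}(J)\subset I$,

$$F_\theta^{\rm v}=\gamma_\theta+\sigma U_z,\qquad F_\theta^{\rm h}=\gamma_\theta+U_z\circ\ell_\theta,\qquad F_\theta^{\rm vh}={\rm id}+\sigma^{-1}U_z\circ\ell_\theta.\tag{A.2}$$

Let $W$ be Gaussian white noise on $\mathbb R$, and define

$$Z(y)=W\big(N^{1/2}\kappa(N(\cdot-y))\big).$$

Each $Z(y)$ is standard normal. As an element of $L^2[0,1]$, $Z$ has a covariance operator of norm at most $\|\kappa\|_1^2/N\le2/N$. The Gaussian Poincaré and concentration inequalities [11] give, for every 1-Lipschitz functional $\varphi$,

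$$\operatorname{Var}\varphi(Z)\le2/N,\qquad P\{\varphi(Z)\le E\varphi(Z)-t\}\le e^{-Nt^2/4}.\tag{A.3}$$

Fix $\psi$ satisfying (B1), and put $\Lambda=2LN^{-\beta}$. For parts (a) and (b) of Theorem 1, let

$$\Phi_\theta(z)=\psi(F_\theta^{\rm v})/\Lambda,\qquad\Psi_\theta(z)=\psi(F_\theta^{\rm h})/\Lambda.$$

For part (c), let instead $\Phi_\theta(z)=\psi(F_0)/\Lambda$ and $\Psi_\theta(z)=\psi(F^{\rm vh}_\theta)/\Lambda$. These maps are jointly continuous. By (A.1) and (A.2),

$$\|\Phi_\theta(z)-\Phi_\theta(z')\|\le\min(1,\|z-z'\|_2),\tag{A.4}$$

and likewise for $\Psi$.

Let $\mathbb L$ be the Hilbert space of square integrable $\mathbb H$-valued functions of $W$. Write $\Phi_\theta^\circ=\Phi_\theta(Z)-E\Phi_\theta(Z)$, and define $\Psi_\theta^\circ$ in the same way. Both have norm at most 1 in $\mathbb L$.

### A.3. Auxiliary lemmas

For a probability measure $\lambda$ on $\Theta$, define

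$$e_K(\Phi,z)^2=\inf_{\dim A\le K}\int\min\{1,\operatorname{dist}(\Phi_\theta(z),A)\}^2\,d\lambda(\theta),$$

where $A$ ranges over linear subspaces of $\mathbb H$. By (A.4), $e_K(\Phi,z)$ is 1-Lipschitz in $z$. The first lemma shows that the scores can be chosen independently of the template. It applies equally to $\Psi$.

**Lemma 1.** *Let $\delta\le1$, $K\le\delta^4N$ and $Ee_K(\Phi,Z)^2<\delta^2$. There is a nonrandom orthogonal projection $S$ in $L^2(\lambda)$, of rank at most $K$, such that $\widehat\Phi_\theta=\int S(\theta,\vartheta)\Phi^\circ_\vartheta\,d\lambda(\vartheta)$ satisfies*

$$\int\|\Phi_\theta^\circ-\widehat\Phi_\theta\|_{\mathbb L}^2\,d\lambda(\theta)\le25\delta^2.$$

*Proof.* Choose $z_0$ and $A_0$ for which the integral defining $e_K$ is less than $\delta^2$. The set $\Theta_0=\{\theta:\operatorname{dist}(\Phi_\theta(z_0),A_0)\le1\}$ has $\lambda(\Theta_0)\ge1-\delta^2$. Let $B$ be the orthogonal projection onto $A_0$, and put

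$$Y_\theta(z)=1_{\Theta_0}(\theta)({\rm Id}-B)\Phi_\theta(z).$$

By (A.4), $Y_\theta$ is 1-Lipschitz in $z$ and $\|Y_\theta(z)\|\le2$. Hence, for any subspace $A$,

$$\operatorname{dist}(Y_\theta(z),({\rm Id}-B)A)\le2\min\{1,\operatorname{dist}(\Phi_\theta(z),A)\}.$$

Let $\Gamma_z$ be the operator on $L^2(\lambda)$ with kernel $\langle Y_\theta(z),Y_\vartheta(z)\rangle$. Write $t_K(\cdot)$ for the sum of the eigenvalues after the $K$th. Since $\Gamma_z$ and $\int Y_\theta\otimes Y_\theta\,d\lambda$ have the same nonzero eigenvalues, $t_K(\Gamma_z)\le4e_K(\Phi,z)^2$.

The kernel is 4-Lipschitz in $z$. With $\bar\Gamma=E\Gamma_Z$, (A.3) therefore gives $E\|\Gamma_Z-\bar\Gamma\|_{\rm HS}^2\le32/N$. The sum of the $K$ largest eigenvalues of $\Gamma$ is the maximum of $\operatorname{tr}(S\Gamma)$ over projections $S$ of rank at most $K$. It is thus $K^{1/2}$-Lipschitz in Hilbert–Schmidt norm. As $\operatorname{tr}\bar\Gamma=E\operatorname{tr}\Gamma_Z$,

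$$t_K(\bar\Gamma)\le E\,t_K(\Gamma_Z)+(32K/N)^{1/2}\le10\delta^2.$$

Let $S$ project onto the leading $K$ eigenfunctions of $\bar\Gamma$. In $L^2(\lambda;\mathbb L)$, the squared norm of $({\rm Id}-S)Y(Z)$ is $t_K(\bar\Gamma)$. Replacing $Y(Z)$ by its centered version $Y^\circ$ does not increase it.

Finally, $\Phi^\circ_\theta-Y^\circ_\theta$ equals $B\Phi_\theta^\circ$ on $\Theta_0$ and $\Phi_\theta^\circ$ elsewhere. Applying (A.3) to the coordinates of $B\Phi_\theta$ bounds its squared norm in $L^2(\lambda;\mathbb L)$ by $2K/N+\delta^2\le3\delta^2$. The triangle inequality completes the proof. ∎

For $\ell(x)=\sigma x+\mu$ with $\sigma>0$, the process $W^\ell(h)=W(\sigma^{-1/2}h\circ\ell^{-1})$ is again white noise. Substituting $W^\ell$ for $W$ defines a unitary operator $T_\ell$ on $\mathbb L$, and turns $Z$ into

$$Z^\ell(y)=W\big((N/\sigma)^{1/2}\kappa((N/\sigma)(\cdot-\ell(y)))\big).\tag{A.5}$$

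The Wiener chaos expansion [12, Section 1.1], followed by the Fourier transform, represents a centered $\phi\in\mathbb L$ by functions $\tilde\phi_p$ on $\mathbb R^p$, $p\ge1$. Their values lie in the complexification of $\mathbb H$, and we normalize them so that $\|\phi\|_{\mathbb L}^2=\sum_p\|\tilde\phi_p\|_2^2$. In this representation, $T_\ell$ acts by

$$\tilde\phi_p(\xi)\mapsto\sigma^{p/2}e^{-i\mu\omega}\tilde\phi_p(\sigma\xi),\qquad\omega=\xi_1+\dots+\xi_p.\tag{A.6}$$

For $\omega_0>0$, let $\Pi$ be multiplication by $1\{|\omega|\ge\omega_0\}$, and let $\Pi_1$ retain only the term $p=1$. These are commuting orthogonal projections on the centered elements of $\mathbb L$. The next lemma is a form of the orthogonality relation of [6].

**Lemma 2.** *For centered $\phi,\phi'\in\mathbb L$,*

$$\int_{1/2}^2\!\int_{\mathbb R}\langle T_\ell\Pi\phi,\phi'\rangle_{\mathbb L}^2\,d\mu\,d\sigma\le\frac{8\pi}{\omega_0}\|\phi\|_{\mathbb L}^2\|\phi'\|_{\mathbb L}^2.$$

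*If $\Pi$ is replaced by $\Pi\Pi_1$, then $\|\phi'\|_{\mathbb L}^2$ can be replaced by $\sup_{\|v\|=1}E\langle v,\phi'\rangle^2$.*

*Proof.* For $m\ge0$ and $\omega\ne0$, the substitution $\omega'=\sigma\omega$ gives

$$\int_{1/2}^2\sigma\,m(\sigma\omega)1\{|\sigma\omega|\ge\omega_0\}\,d\sigma\le\frac4{\omega_0}\int m.\tag{A.7}$$

Let $m_\phi(\omega)$ be obtained by integrating $\|\tilde\phi_p\|^2$ over $\xi_1,\dots,\xi_{p-1}$ at fixed $\omega$, and summing over $p$. Then $\int m_\phi=\|\phi\|_{\mathbb L}^2$. By (A.6), the inner product has the form $\int e^{-i\mu\omega}u_\sigma(\omega)\,d\omega$. The Cauchy–Schwarz inequality at fixed $\omega$ yields

$$|u_\sigma(\omega)|^2\le\sigma\,m_\phi(\sigma\omega)1\{|\sigma\omega|\ge\omega_0\}\,m_{\phi'}(\omega).$$

Plancherel's identity in $\mu$ and (A.7) prove the first claim.

For $\Pi\Pi_1$, we have $|u_\sigma(\omega)|^2=\sigma1\{|\sigma\omega|\ge\omega_0\}|\langle\tilde\phi_1(\sigma\omega),\tilde\phi'_1(\omega)\rangle|^2$. The same steps give the bound

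$$\frac{8\pi}{\omega_0}\iint|\langle\tilde\phi_1(\omega'),\tilde\phi_1'(\omega)\rangle|^2\,d\omega\,d\omega'.$$

Now use $\int|\langle v,\tilde\phi_1'(\omega)\rangle|^2d\omega\le E|\langle v,\phi'\rangle|^2$ for the real and imaginary parts of $v=\tilde\phi_1(\omega')$. ∎

Write $T_\theta=T_{\ell_\theta}$. The last lemma relates the two processes and shows that they have a nonnegligible high-frequency part.

**Lemma 3.** *There are $c_1,c_2,C>0$ such that, for $\omega_0=c_1N$, all large $N$ and all $\theta\in\Theta$:*

(i) $\|\Psi_\theta^\circ-T_\theta\Phi_\theta^\circ\|_{\mathbb L}\le C|\theta|$;

(ii) $\|\Pi\Phi_\theta^\circ\|_{\mathbb L}\ge c_2$;

(iii) $\|\Pi\Pi_1\Phi_\theta^\circ\|_{\mathbb L}\ge c_2$, *if (B2) holds and $\Phi$ is the vertical process.*

*Proof.* (i) Let $\ell=\ell_\theta$. By (A.2), the c.d.f.s defining $\Psi_\theta(Z)$ and $T_\theta\Phi_\theta(Z)=\Phi_\theta(Z^\ell)$ differ by $U_Z\circ\ell-\sigma U_{Z^\ell}$, or by $\sigma^{-1}$ times this function. After a change of variables, its value at $x$ is

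$$a\sigma N^{-s}\int\big\{\kappa(\sigma N(x-y))\chi(\ell(y))\sin Z(\ell(y))-\kappa(N(x-y))\chi(y)\sin Z^\ell(y)\big\}\,dy.$$

The $j$th derivatives of the two kernels have $L^1$ norms $O(N^{j-1})$ and differ in $L^1$ by $O(|\theta|N^{j-1})$. Also $\|\chi\circ\ell-\chi\|_\infty\le C|\theta|$, and by (A.5),

$$E\{Z^\ell(y)-Z(\ell(y))\}^2=\|\sigma^{-1/2}\kappa(\cdot/\sigma)-\kappa\|_2^2\le C|\theta|^2.$$

By Young's inequality, the mean squared $d^{(j)}$ distance is at most $C|\theta|^2N^{-2\beta}$. Apply (B1), divide by $\Lambda$, and center.

(ii) Let $\ell(x)=x+4/N$. The first chaos component of $\sin Z(y)$ is $e^{-1/2}Z(y)$. The first chaos component $\bar U_Z$ of $U_Z$ is therefore obtained by making this replacement in the integral.

For $x\in[0.475,0.525]$, $\bar U_Z^{(j)}(x)$ is centered with variance $a^2e^{-1}\|\kappa^{(j)}*\kappa\|_2^2N^{-2\beta}>0$. It depends only on the noise in $[x-2/N,x+2/N]$, and so is independent of $\bar U^{(j)}_{Z^\ell}(x)$. Since $\Pi_1$ is a contraction that commutes with $T_\ell$,

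$$E\|U_{Z^\ell}^{(j)}-U_Z^{(j)}\|_2^2\ge E\|\bar U_{Z^\ell}^{(j)}-\bar U_Z^{(j)}\|_2^2\ge cN^{-2\beta}.\tag{A.8}$$

The lower bound in (B1) now gives $\|T_\ell\phi-\phi\|_{\mathbb L}\ge c$ for $\phi=\Phi_\theta^\circ$. On the other hand, (A.6) shows that every centered $\phi$ of norm at most 1 satisfies

$$\|T_\ell\phi-\phi\|_{\mathbb L}\le2\|\Pi\phi\|_{\mathbb L}+4\omega_0/N.\tag{A.9}$$

Taking $c_1$ small proves (ii).

(iii) Applying (B1) and (B2) to $\gamma_\theta+tw$ and letting $t\to0$ gives

$$L^{-1}\|w^{(j)}\|_2\le\|D_\theta w\|\le L\|w^{(j)}\|_2.$$

Thus $D_\theta w$ is a bounded linear function of $w^{(j)}$, and $\Pi_1(D_\theta U_Z)=D_\theta\bar U_Z$. By (B2) and (A.1), uniformly in $z$,

$$\Phi_\theta(z)=\Lambda^{-1}\{\psi(\gamma_\theta)+\sigma D_\theta U_z\}+O(N^{-s}).$$

For $\phi=\Pi_1\Phi_\theta^\circ$, the second inequality in (A.8) yields $\|T_\ell\phi-\phi\|_{\mathbb L}\ge c-CN^{-s}$. Apply (A.9) again. ∎

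### A.4. Proofs of the theorems

We first prove a version of Theorem 1 in probability. Given $N$ and $c_*>0$, call a process *$K$-compressible* by $\psi$ if some linear subspace $A$ of dimension at most $K$ satisfies

$$P\{\operatorname{dist}(\psi(f),A)>c_*N^{-\beta}\}<c_*.$$

The probability refers to $\theta$.

**Proposition 2.** *There are $c_*,N_0>0$ with the following property. For $N\ge N_0$ and any collection of at most $e^{c_*N}$ transformations satisfying (B1), there is a template ${\rm id}+U_z$ such that, for each $\psi$ in the collection and all integers $K,K'\ge1$:*

(a) *if the vertical process is $K$-compressible and the horizontal process is $K'$-compressible, then $KK'>c_*N$;*

(b) *if (B2) holds and both are $K$-compressible, then $K>c_*N$;*

(c) *if the combined process is $K$-compressible, then $K>c_*N$.*

*Proof.* Let $\lambda$ be uniform on $[-\delta,\delta]^2$, where $\delta\le r_0$ is chosen below. Put $(\Pi_*,q)=(\Pi,1)$ in cases (a) and (c), and $(\Pi_*,q)=(\Pi\Pi_1,2)$ in case (b). Suppose that

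$$K,K'\le\delta^4N,\qquad Ee_K(\Phi,Z)^2<\delta^2,\qquad Ee_{K'}(\Psi,Z)^2<\delta^2.\tag{A.10}$$

Lemma 1 provides projections $S,S'$ and approximations $\widehat\Phi,\widehat\Psi$. Define

$$\Delta(\theta)=\iint\langle T_\theta\Pi_*\Phi_\vartheta^\circ,\Psi_{\vartheta'}^\circ\rangle_{\mathbb L}^2\,d\lambda(\vartheta)\,d\lambda(\vartheta').$$

The map $\theta\mapsto(\mu,\sigma)$ has unit Jacobian. Lemma 2, together with the variance bound in (A.3) when $q=2$, gives $\int\Delta\,d\lambda\le C\delta^{-2}N^{-q}$. Moreover, $\int S(\theta,\theta)\,d\lambda\le K$ and $\int S'(\theta,\theta)\,d\lambda\le K'$.

Apply Markov's inequality to these three functions and the two squared approximation errors. There is a point $\theta\in[-\delta,\delta]^2$ at which

$$S(\theta,\theta)\le6K,\qquad S'(\theta,\theta)\le6K',\qquad\Delta(\theta)\le C\delta^{-2}N^{-q},$$

$$\|\widehat\Phi_\theta-\Phi_\theta^\circ\|_{\mathbb L}+\|\widehat\Psi_\theta-\Psi_\theta^\circ\|_{\mathbb L}\le C\delta.$$

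Here $C$ does not depend on $\delta$. By unitarity, $\langle T_\theta\Pi_*\Phi_\theta^\circ,T_\theta\Phi_\theta^\circ\rangle_{\mathbb L}=\|\Pi_*\Phi_\theta^\circ\|_{\mathbb L}^2$. Lemma 3 therefore gives

$$\langle T_\theta\Pi_*\widehat\Phi_\theta,\widehat\Psi_\theta\rangle_{\mathbb L}\ge c_2^2-C\delta\ge c_2^2/2,$$

where we now fix $\delta$ small enough.

Since $\int S(\theta,\vartheta)^2d\lambda(\vartheta)=S(\theta,\theta)$, the Cauchy–Schwarz inequality bounds the square of the left side by $S(\theta,\theta)S'(\theta,\theta)\Delta(\theta)$. We conclude that (A.10) implies

$$KK'\ge c_3N^q\tag{A.11}$$

for a constant $c_3>0$.

Take $0<c_4<\min(\delta^4,c_3)$, and consider the following pairs $(K,K')$:

- in case (a), all pairs with $KK'\le c_4N$;
- in case (b), $K=K'=\lfloor c_4N\rfloor$;
- in case (c), $K=1$ and $K'=\lfloor c_4N\rfloor$. Here $e_1(\Phi,z)=0$, since $\Phi$ does not depend on $\theta$.

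Each pair violates (A.11), so one of the two expectations in (A.10) is at least $\delta^2$. As $e_K\le1$, it follows that $E\{e_K(\Phi,Z)+e_{K'}(\Psi,Z)\}\ge\delta^2$. By (A.3),

$$e_K(\Phi,Z)+e_{K'}(\Psi,Z)\ge\delta^2/2\tag{A.12}$$

except with probability $e^{-\delta^4N/64}$. There are at most $N^2+2$ such conditions for each transformation. If $c_*\le\delta^4/128$ and $N$ is large, a union bound yields a realization $z$ for which (A.12) holds for all of them and all transformations in the collection.

For a $K$-compressible process, the corresponding $e_K^2$ is at most $c_*^2+c_*r_0^2/\delta^2$. Choose $c_*\le c_4$ so small that this is less than $(\delta^2/4)^2$. A failure of (a), (b) or (c) would then contradict (A.12). ∎

*Proof of Theorem 1.* Let $N$ be the largest integer with $\varepsilon^2<c_*^3N^{-2\beta}$, so that $N\asymp N_\varepsilon$ for small $\varepsilon$. Suppose $\sum_{k>K}\tau_k\le\varepsilon^2$. Markov's inequality with $A=\operatorname{span}(\nu,\rho_1,\dots,\rho_K)$ shows that the process is $(K+1)$-compressible. Since $K+1\le2K$, the three claims follow from Proposition 2. ∎

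*Proof of Theorem 2.* (a) The vertical process is affine in $\theta$, so $K_{\rm v}\le2$. A bounded subset of $C^\beta[0,1]$ is approximated uniformly within $O(m^{-\beta})$ by piecewise polynomials of degree $\beta-1$ on $m$ equal intervals. This space has dimension $\beta m$. The optimality of $X_K$ gives the other claims.

(b) The transformed processes are again bounded in $C^\beta$. For the horizontal process,

$$Q_\theta^{\rm h}=\gamma_\theta^{-1}\circ Q_0,\qquad\psi_Q(f_\theta^{\rm h})=\psi_Q(f_0)+\log\{(\gamma_\theta^{-1})'\circ Q_0\}.$$

All derivatives with respect to $\theta$ are bounded uniformly over templates. Taylor expansions of degree $l-1$ on $m^2$ subsquares of $\Theta$ have error $O(m^{-l})$ and span a space of dimension $O(m^2)$, with constants depending on $l$. Take $l\ge2/r$.

(c) The functions $F^{(j)}$ of the three processes are Lipschitz in $\theta$ and in $F_0^{(j)}$, with the uniform norm for the latter. A bounded subset of $C^\beta[0,1]$ has uniform $\varepsilon$-entropy $O(\varepsilon^{-1/\beta})$ [10]. Hence there are at most $\exp(CN_\varepsilon)$ sets $\mathcal N\subset L^2$, each of size $O(\varepsilon^{-2})$, such that the three processes of any template lie within $\varepsilon/3$ of one of them.

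As in [3], the Johnson–Lindenstrauss lemma [8] embeds $\mathcal N$ in $\mathbb R^m$, $m\le C\log(1/\varepsilon)$, multiplying distances by factors in $[1/2,1]$. Kirszbraun's theorem extends the embedding and its inverse to a 1-Lipschitz map $a_1:L^2\to\mathbb R^m$ and a 2-Lipschitz map $a_2:\mathbb R^m\to L^2$. Define

$$\psi(f)=\big(a_1(u),\,u-a_2(a_1(u))\big)\in\mathbb R^m\oplus L^2,\qquad u=F^{(j)}.$$

This map is $\sqrt{10}$-Lipschitz, and $u$ is a $\sqrt5$-Lipschitz function of $\psi(f)$. Its second coordinate is 3-Lipschitz and vanishes on $\mathcal N$, so it has norm at most $\varepsilon$ on the three processes. Thus $m$ components suffice. ∎

*Proof of Corollary 1.* Take $N\asymp K$ with $N\ge N_0$ and $c_*N\ge K+2$. Proposition 2 provides a template whose combined process is not $(K+2)$-compressible. Under (B2), the same holds for its vertical or horizontal process. For any of these processes, with $A=\operatorname{span}(1,\nu,\rho_1,\dots,\rho_K)$,

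$$P\{\operatorname{dist}(X,A)>c_*/N\}\ge c_*.$$

For positive $\tau_k$, we have $\rho_k=\tau_k^{-1}E(\eta_kX)$. Hence $X_K(t)$ and $X_K'(t)$ are the orthogonal projections of the random variables $X(t)$ and $X'(t)$ onto the span of $1,\eta_1,\dots,\eta_K$. By (T1), $E(\|X_K\|_2^2+\|X_K'\|_2^2)\le C$.

For a constant $R$, the following therefore hold simultaneously with probability at least $c_*/2$:

$$\operatorname{dist}(X,A)>c_*/N,\qquad\|X_K\|_2+\|X_K'\|_2\le R.$$

On this event, (B3) gives $\psi(f_K)\in A$ and bounds for $f_K$, $1/f_K$ and $\|f_K'\|_2$. Then (T0) yields $d_2(f,f_K)\ge c/N$. Integration by parts and (2.1) give

$$d_2(f,f_K)^2=-\int(F-F_K)(f'-f_K')\le C\,d_W(f,f_K).$$

Taking expectations of the squared distances proves (5.1).

Finally, by (A.1), (A.2) and (2.1), the combined process is within $C/N$ of the uniform density in $d_2$, and within $C/N^2$ in $d_W$. So $V_\infty\le CK^{-2}$ and $V_\infty\le CK^{-4}$, respectively, and $V_K/V_\infty\le1-c$. ∎
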